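# Average-Case Thresholds for Causal Structure Learning with Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many conditional independence tests are needed to learn a typical causal graph when some variables are latent. A dense Erdős–Rényi DAG on $p$ nodes can be learned with $O(p^2\log p)$ tests. We prove that hiding a single source node raises the cost to $p^{\Theta(\log p)}$, even for adaptive algorithms. We find the exact constant in the exponent, for any number of hidden nodes that leaves a growing number of nodes unconfounded. The transition is all-or-nothing. Just above the threshold, an ordering-based algorithm recovers the whole Markov equivalence class. Just below it, no algorithm orders the variables better than chance. For a uniformly random directed maximal ancestral graph, we prove a sharp threshold at $2^{(\theta+o(1))p}$ tests, where $\theta=0.4331\ldots$. Both thresholds also give the cost of finding a sparsest poset, whatever search strategy is used.

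## 1 INTRODUCTION

Most methods that recover a causal graph without parametric assumptions look at the data only through conditional independence (CI) tests. When some variables are latent, their target is the Markov equivalence class of a *maximal ancestral graph* (MAG) on the observed variables (Richardson and Spirtes, 2002). The FCI and FCI+ algorithms find it by searching for separating sets, at a cost that is exponential in the degree (Spirtes et al., 2000; Claassen et al., 2013).

Bernstein et al. (2020) proposed to search over partial orders instead. They attach a graph $G_\pi$ to each poset $\pi$ using $O(p^2)$ tests, however dense the true graph is, and prove that a sparsest $G_\pi$ lies in the true class. They evaluate their greedy search, GSPo, on Erdős–Rényi DAGs whose first $K$ nodes are hidden, and they leave its scaling as a problem for future work. This raises a basic question: can some search of this kind, or any other use of CI tests, learn *typical* graphs efficiently? Worst-case lower bounds do not answer it. They hold for fully observed DAGs too, and typical DAGs are easy to learn.

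In this paper, we answer the question for the model used by Bernstein et al., at any fixed edge probability, and for the uniform distribution. Our contributions are the following.

- For Erdős–Rényi DAGs with $K\ge1$ hidden nodes, we locate a sharp threshold for the number of tests (Theorem 1). At edge probability $1/2$, one hidden node changes the cost from $O(p^2\log p)$ to $p^{(1/2+o(1))\log_2p}$.
- We give an ordering-based algorithm that attains this threshold. Below it, every algorithm gets about half of the pairwise order relations wrong.
- We prove that almost all directed MAGs need exponentially many tests, and we find the exact exponent (Theorem 2). The bound holds even when the skeleton and a topological order are given.
- We deduce the same thresholds for the sparsest poset problem (Corollary 1).

## 2 PRELIMINARIES AND RELATED WORK

### 2.1 Directed Maximal Ancestral Graphs

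Our graphs have directed and bidirected edges, with at most one edge per pair of nodes. We write $\mathrm{pa}(v)$ for the parents of $v$, and $\mathrm{an}(T)$ for the ancestors of $T$, including $T$ itself. A graph is *ancestral* if it has no directed cycle and no directed path between the ends of a bidirected edge. It is a *DMAG* if, in addition, every non-adjacent pair is m-separated by some set. We write $\mathcal M(G)$ for the Markov equivalence class of $G$.

For distinct $i,j\in T$, the notation $i\perp j\mid T$ means that $T\setminus\{i,j\}$ m-separates $i$ and $j$. We use four standard facts. The first three are from Richardson and Spirtes (2002). The fourth is the correctness of the orientation phase of FCI (Spirtes et al., 2000; Zhang, 2008).

**(F1)** The *moral graph of $T$* has node set $\mathrm{an}(T)$. It joins two nodes if they are connected within $\mathrm{an}(T)$ by a path whose inner nodes are all colliders. In a DAG, it is the union of the cliques $\{v\}\cup\mathrm{pa}(v)$ over $v\in\mathrm{an}(T)$. We have $i\perp j\mid T$ if and only if every path from $i$ to $j$ in the moral graph has an inner node in $T$. In particular, adding a node of $\mathrm{an}(T)$ to $T$ preserves the separation.

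**(F2)** An ancestral graph is maximal if and only if no non-adjacent pair is joined by an *inducing path*, that is, a path whose inner nodes are all colliders and ancestors of an endpoint. Non-adjacent nodes of a DMAG satisfy $i\perp j\mid\mathrm{an}(\{i,j\})$.

**(F3)** A DAG with latent nodes has a *marginal* DMAG, with the same separations and ancestor relations among the observed nodes.

**(F4)** The skeleton of a DMAG $G$, together with one separating set for each non-adjacent pair, determines $\mathcal M(G)$ in polynomial time.

### 2.2 Learning from CI Tests

We assume that the distribution is faithful to a DMAG $G^*$ on $p$ nodes and that tests make no errors. A *test* asks whether $i\perp j\mid T$, and it is *positive* if so. A *learner* is any randomized adaptive algorithm that accesses $G^*$ through tests. It knows the law of $G^*$ and may use unlimited computation. A statement about two sets of nodes reduces to at most $p^2$ tests, so allowing such queries would not change our thresholds.

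We write $[t]$ for the set of positive integers up to $t$. Intervals are sets of integers, and "whp" means with probability tending to one as $p\to\infty$.

### 2.3 The Complexity of Causal Structure Discovery

Claassen et al. (2013) showed that MAGs of bounded degree can be learned with polynomially many tests. Akbari et al. (2021) gave a recursive algorithm and a worst-case lower bound that is exponential in a degree parameter. For DAGs, Franquesa Monés et al. (2026) proved that $p^{O(s)}$ tests suffice and $2^{\Omega(s)}$ are necessary, where $s$ is the size of the largest undirected clique of the essential graph.

For random graphs, previous work has mainly studied the size of equivalence classes (Schmid and Sly, 2022; Jahn et al., 2025). Schmid and Sly show that the class size of a uniformly random DAG is bounded in probability, and hence so is $s$. Uniformly random DAGs can therefore be learned with polynomially many tests, with any fixed confidence. We know of no earlier sharp average-case threshold for the number of CI tests.

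Several of our tools have precedents. Growing a prefix of the causal order is the strategy of Shiragur et al. (2024) and Franquesa Monés et al. (2026). Removing nodes one at a time by means of their Markov blankets is the strategy of recursive methods such as that of Akbari et al. (2021). Dense random DAGs are known to be nearly totally ordered (Barak and Erdős, 1984), and our parameter $L$ comes from the law of the longest run (Erdős and Rényi, 1970). Proposition 4 is an analogue of the theorem of Kleitman and Rothschild (1975) on random posets. Its proof follows the regularity and stability method; see Erdős et al. (1986) and Kühn et al. (2017).

## 3 RANDOM DAGS WITH LATENT VARIABLES

### 3.1 The Model

**Definition 1.** Let $D$ be a DAG on $K$ latent nodes followed by $p$ observed nodes in *positions* $1,\dots,p$. Each pair of nodes is joined independently with probability $q$, by an edge from the earlier node to the later one. The observed nodes receive *names* by a uniformly random bijection. We denote the law of the marginal DMAG $G^*$ by $\mathrm{ER}(p,K,q)$.

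A learner refers to nodes by name. In proofs, we refer to them by position. The following proposition, proven in Appendix A, shows that neither density nor latent variables alone make the problem hard.

**Proposition 1.** *Let $G^*\sim\mathrm{ER}(p,K,q)$.*

*(a) If $K=0$ and $q\in(0,1)$ is fixed, then $O(p^2\log p)$ tests suffice to find $\mathcal M(G^*)$ whp.*

*(b) If $K=O(p)$ and $q\le s/(p+K)$ for a fixed $s$, then polynomially many tests suffice whp.*

From now on, $q\in(0,1)$ is fixed and $K=K(p)\ge1$. An observed node is *confounded* if it has a latent parent. Define
$$a=(1-q)^K,\qquad \mu=pa,\qquad L=\frac{\ln\mu}{-\ln(1-a)},\qquad \Lambda=qL\ln\mu .$$
Thus $\mu$ is the expected number of unconfounded nodes, and $L$ is roughly the length of the longest run of confounded positions. Our only assumption on $K$ is that $\mu\to\infty$.

We have $a\le-\ln(1-a)\le a/q$, and $\ln(px)/x$ decreases in $x$ for $px\ge e$. Hence
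$$q\ln p\le L=o(p),\qquad \ln(p/L)=(1+o(1))\ln\mu,\qquad L=o(\Lambda).\tag{1}$$

### 3.2 Runs of Confounded Nodes

Both of our bounds rest on the following observation.

**Lemma 1.** *Let $T$ be a set of observed nodes such that any two latent nodes have a common child in $\mathrm{an}_D(T)$. If $i\perp j\mid T$, then one of $i,j$ is unconfounded, has all its confounded parents in $T$, and has no confounded child in $\mathrm{an}_D(T)$.*

We call such a node a *witness*.

*Proof.* In the moral graph of $T$ in $D$, the latent nodes form a clique disjoint from $T$. A node of $T$ that is confounded, or has a confounded child in $\mathrm{an}_D(T)$, is adjacent to this clique. A node of $T$ with a confounded parent outside $T$ is joined to the clique through that parent. If neither $i$ nor $j$ were a witness, they would be connected, by (F1). ∎

To find a witness, a learner must therefore tell its confounded parents from its confounded children. A long run of confounded nodes contains no witness, so the learner cannot advance through the run one node at a time. One such run near each end of the order conceals everything between them. Appendix B makes this precise.

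**Proposition 2.** *Fix $\varepsilon\in(0,1)$ and a learner making at most $e^{(1-\varepsilon)\Lambda}$ tests. There are a random interval $M$ of $p-o(p)$ positions and a random variable $\mathcal J$ such that:*

1. *$\mathcal J$ determines $M$, the set of names used in $M$, and the subgraph of $D$ on the latent nodes and the positions $[\max M]$;*
2. *given $\mathcal J$, the assignment of these names to the positions of $M$ is uniformly random;*
3. *whp, the learner's output equals a function of $\mathcal J$.*

### 3.3 Prefix Search

To cross a run of length $L$, it is enough to guess the parents, within the run, of one unconfounded node just beyond it. There are about $qL$ of them. A successful guess gives a positive test, after which the skipped nodes can be found individually. Algorithm 1 uses this to build an approximate order, and then looks for separating sets among the approximate prefixes.

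> **Algorithm 1: Prefix Search**
>
> **Input:** access to tests; integers $k$ and $w$.
> **Output:** an ordering of the nodes and a Markov equivalence class.
>
> 1. Let $W$ be the empty list.
> 2. Consider all sets $T=B\cup A$, where $B$ is $W$ with any subset of its last $15w$ entries deleted, and $A$ is any set of at most $k$ nodes. For all $i,j\in T$ with $i\perp j\mid T$, mark every node $v$ such that $i\perp j\mid T\cup\{v\}$.
> 3. If some marked nodes are not in $W$, append them in any order and return to Step 2. Otherwise, append all remaining nodes.
> 4. For each set $T$ consisting of an initial segment of $W$ and any subset of the next $21w$ entries, test all pairs in $T$. Declare a pair non-adjacent if one of these tests is positive, and record the separating set.
> 5. Return $W$ and the class given by (F4).

The following guarantee is proven in Appendix C.

**Proposition 3.** *Fix $\varepsilon\in(0,1)$. Let $k=\lfloor(1+\varepsilon/2)qL\rfloor$ and $w=\lceil CL\rceil$, where $C=C(q)$ is large enough. Whp, Algorithm 1 returns $\mathcal M(G^*)$, and the index of every node in $W$ differs from its position by less than $10w$.*

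We can now state our first main result.

**Theorem 1.** *Fix $q,\varepsilon\in(0,1)$. Let $G^*\sim\mathrm{ER}(p,K,q)$, where $K\ge1$ and $p(1-q)^K\to\infty$, and let*
$$\Lambda=\frac{q\,\ln^2\!\big(p(1-q)^K\big)}{-\ln\big(1-(1-q)^K\big)}.$$

*(a) With at most $e^{(1+\varepsilon)\Lambda}$ tests and time, Algorithm 1 whp finds $\mathcal M(G^*)$ and orders a $1-o(1)$ fraction of the pairs of nodes correctly.*

*(b) A learner making at most $e^{(1-\varepsilon)\Lambda}$ tests finds the skeleton of $G^*$ with probability $o(1)$. Whp, any total order that it outputs is correct on only a $1/2+o(1)$ fraction of the pairs.*

*Proof.* (a) Step 2 is run at most $p+1$ times. By (1), the total cost is at most
$$p^{O(1)}\,2^{21w}\,(ep/k)^k=e^{(1+\varepsilon/2+o(1))\Lambda}.$$
Correctness follows from Proposition 3, which leaves at most $20wp=o(p^2)$ pairs in the wrong order.

(b) Apply Proposition 2 and condition on $\mathcal J$. We may treat the output as fixed and the naming of $M$ as uniform. The number of inversions of a uniform permutation of $M$ has mean $\frac12\binom{|M|}2$ and variance $O(p^3)$. This proves the claim about orders.

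By (F2) and (F3), $\mathcal J$ determines the skeleton on the positions of $M$. Whp, this graph is neither empty nor complete. Indeed, the middle third of the positions contains an edge of $D$, and it contains an unconfounded node together with an earlier non-parent of that node. A graph on $N\ge5$ nodes that is neither empty nor complete has at least $N$ labeled copies, because the only proper subgroup of $S_N$ of smaller index is $A_N$, which is transitive on pairs. So a fixed output is correct with probability at most $1/|M|$. ∎

**Example 1.** Let $q=1/2$. For $K=0$, the cost is $O(p^2\log p)$. For $K=1$, it is $p^{(1/2+o(1))\log_2p}$. For $K=\lfloor\kappa\log_2p\rfloor$ with $0<\kappa<1$, it is $\exp(p^{\kappa+o(1)})$.

## 4 UNIFORMLY RANDOM DMAGS

We now draw $G^*$ uniformly from all DMAGs on $p$ labeled nodes. Set
$$\lambda=\log_2\tfrac32,\qquad \delta=\frac{2\lambda}{4\lambda+1}=0.3502\ldots,\qquad \theta=\tfrac23(1-\delta)=0.4331\ldots$$
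The *state* of $u$ toward $v$ is $0$, *out*, *in* or *bi*, according to whether there is no edge, $u\to v$, $u\leftarrow v$ or $u\leftrightarrow v$.

**Definition 2.** A graph is *layered*, with *layers* $X,Y,Z$ partitioning its nodes, if the state of each node toward each other node is allowed by the following table.

| from \ toward | $X$ | $Y$ | $Z$ |
|---|---|---|---|
| $X$ | 0 | 0, out, bi | 0, out |
| $Y$ | 0, in, bi | 0, bi | 0, out, bi |
| $Z$ | 0, in | 0, in, bi | bi |

A *random layered graph* is obtained by drawing uniformly from all pairs consisting of a partition and a graph layered by it. Given the partition, the states of different pairs are independent and uniform among those allowed. We need the following tool, which is proven in Appendix D.

**Proposition 4.** *A uniformly random DMAG is within total variation distance $o(1)$ of a random layered graph. Whp, the layers of the latter have sizes $(\delta/2,\,1-\delta,\,\delta/2)p+o(p)$.*

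For $z\in Z$, let $\mathrm{nb}(z)$ be its set of neighbors in $Y$. By Chernoff and union bounds, a random layered graph has the following properties whp.

- **(P1)** Every $x\in X$ and $z\in Z$ are joined by a path $x\to y\to z$.
- **(P2)** Any two nodes of $Y$ have a common parent and a common spouse in $X$.
- **(P3)** For all $y\in Y$ and $z\in Z$, some parent of $y$ is not adjacent to $z$.
- **(P4)** Uniformly over nodes, $|\mathrm{nb}(z)|=(\theta+o(1))p$, each $x\in X$ has $(1/3+o(1))|Y|$ non-neighbors in $Y$, and each $y\in Y$ has a non-neighbor in $X$.

**Lemma 2.** *Assume (P1) and (P2). If $T$ meets $Z$ and $i\perp j\mid T$, then one of $i,j$ is a node $z\in Z$ with $T\cap\mathrm{nb}(z)=\mathrm{pa}(z)\cap Y$.*

*Proof.* By (P1), $X\subseteq\mathrm{an}(T)$, and each node of $X$ has a child in $Y\cap\mathrm{an}(T)$. By (P2), the nodes of $Y\cap\mathrm{an}(T)$ lie in one bidirected component of the subgraph on $\mathrm{an}(T)$. This component and its parents form a clique $Q$ of the moral graph, and $Q\supseteq\mathrm{an}(T)\setminus Z$.

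Since $Z$ is complete, we may assume that $i\in Q\setminus Z$ and $j=z\in Z$. If $z$ had a spouse in $T\cap Y$, it would belong to $Q$. If it had a parent $y\in Y\setminus T$, then the path $z,y,i$ would connect it to $i$. Both contradict (F1). ∎

The *depth* of a node is the length of the longest directed path ending at it. Sorting by depth gives a topological order.

**Theorem 2.** *Let $G^*$ be a uniformly random DMAG on $p$ nodes, and fix $\varepsilon>0$.*

*(a) Some learner finds $\mathcal M(G^*)$ whp with at most $2^{(\theta+\varepsilon)p}$ tests and time.*

*(b) A learner making at most $2^{(\theta-\varepsilon)p}$ tests finds $\mathcal M(G^*)$ with probability $o(1)$, even if it is given the skeleton and the depth of every node. Whp, there are $\Theta(p^2)$ edge marks, common to all members of $\mathcal M(G^*)$, of which it guesses only a $1/2+o(1)$ fraction correctly.*

*Proof.* By Proposition 4, we may take $G^*$ to be a random layered graph.

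(a) First test all pairs marginally. By (F1), (P1) and (P2), the independent pairs are exactly the non-adjacent pairs with one node in $X$ and the other in $X\cup Y$. By (P4), a node of $Z$ lies in no such pair, a node of $Y$ lies in between $1$ and $p/4$ of them, and a node of $X$ lies in more than $p/4$. This identifies the layers.

By (F2), every non-adjacent pair in $X\cup Y$ is separated by a subset of $X$. Try all $2^{|X|}\le2^{\theta p}$ subsets.

Finally, draw $\lceil2^{(\theta+\varepsilon/2)p}\rceil$ uniform subsets $S\subseteq Y$. For each of them, each $z\in Z$ and each $v\notin Z$, test whether $v\perp z\mid X\cup S\cup\{v,z\}$. By (P4), whp every $z$ has a draw with $S\cap\mathrm{nb}(z)=\mathrm{pa}(z)\cap Y$. For that draw and any $v$ not adjacent to $z$, the moral neighbors of $z$ are its parents, and all of them are conditioned on. The test is therefore positive. Now apply (F4).

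(b) Reveal the layers, the skeleton and the subgraph on $X\cup Y$. Whp the layers give the depths. Conditionally on this information, each edge between $Y$ and $Z$ is directed or bidirected according to an independent fair coin.

Run the learner on surrogate answers: the true answer if $T\subseteq X\cup Y$, and a negative answer otherwise. This run is independent of the coins. Each set $T$ that it tests satisfies $T\cap\mathrm{nb}(z)=\mathrm{pa}(z)\cap Y$ with probability $2^{-|\mathrm{nb}(z)|}$. By Lemma 2 and (P4), the surrogate and true runs differ with probability at most $p\,2^{-(\varepsilon-o(1))p}+o(1)$. So whp the learner guesses a $1/2+o(1)$ fraction of the coins.

It remains to see that the class determines the coins. For an edge between $y$ and $z$, take $x\to y$ as in (P3). The arrowhead of this edge is invariant, since by (P2) the node $y$ also has a spouse in $X$, which gives a v-structure. The mark at $y$ on the edge to $z$ is then determined by whether $(x,y,z)$ is a v-structure. ∎

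## 5 CONSEQUENCES FOR POSET SEARCH

The graph $G_\pi$ of Bernstein et al. (2020) is computed from two rounds of $\binom p2$ tests. Under faithfulness, they prove that $G_\pi\in\mathcal M(G^*)$ whenever $\pi$ minimizes the number of edges of $G_\pi$. They also prove that the ancestor order of any member of $\mathcal M(G^*)$ is such a minimizer (their Theorems 1 and 2 and Proposition 2).

**Corollary 1.** *Consider a procedure that accesses the distribution only through tests and through evaluations of $G_\pi$ at posets of its choice. To find a sparsest poset with probability bounded away from zero, it needs a budget of $e^{(1-o(1))\Lambda}$ such operations in the setting of Theorem 1, and $2^{(\theta-o(1))p}$ in the setting of Theorem 2. Both exponents are attained.*

*Proof.* Each operation costs at most $p^2$ tests, and one further evaluation turns a sparsest poset into a member of $\mathcal M(G^*)$. The factor $p^2$ changes neither exponent. Conversely, $\mathcal M(G^*)$ yields a sparsest poset without further tests. ∎

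The corollary covers GSPo with any search depth and any number of restarts. It also covers every other choice of moves between posets.

## 6 DISCUSSION

We found the average-case number of CI tests, up to a $1+o(1)$ factor in the exponent, in two natural models with latent variables. In both, the fully observed counterpart is learnable with polynomially many tests. In the Erdős–Rényi model, nearly all of the cost lies in finding an approximate order. For fixed $K$, Step 4 of Algorithm 1 needs only polynomially many tests.

The results have two limits. First, the lower bounds concern dense graphs. Proposition 1(b) settles bounded expected degree, but we have not determined where polynomial learnability ends as $q$ grows from $1/p$ to a constant. Second, the bounds do not apply to methods that use numerical information, such as likelihood values or rank constraints. They show that a polynomial-time method for these models would have to use such information, and it would be interesting to know whether one exists for linear Gaussian data.

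## References

Akbari, S., Mokhtarian, E., Ghassami, A., and Kiyavash, N. (2021). Recursive causal structure learning in the presence of latent variables and selection bias. *NeurIPS*.

Alon, N. and Shapira, A. (2004). Testing subgraphs in directed graphs. *J. Comput. System Sci.* 69.

Barak, A. B. and Erdős, P. (1984). On the maximal number of strongly independent vertices in a random acyclic directed graph. *SIAM J. Algebraic Discrete Methods* 5.

Bernstein, D. I., Saeed, B., Squires, C., and Uhler, C. (2020). Ordering-based causal structure learning in the presence of latent variables. *AISTATS*. arXiv:1910.09014.

Claassen, T., Mooij, J. M., and Heskes, T. (2013). Learning sparse causal models is not NP-hard. *UAI*.

Erdős, P., Frankl, P., and Rödl, V. (1986). The asymptotic number of graphs not containing a fixed subgraph and a problem for hypergraphs having no exponent. *Graphs Combin.* 2.

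Erdős, P. and Rényi, A. (1970). On a new law of large numbers. *J. Analyse Math.* 23.

Franquesa Monés, M., Zhang, J., and Uhler, C. (2026). On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844.

Jahn, E., Eberhardt, F., and Schulman, L. J. (2025). Lower bounds on the size of Markov equivalence classes. *UAI*. arXiv:2506.20933.

Kleitman, D. J. and Rothschild, B. L. (1975). Asymptotic enumeration of partial orders on a finite set. *Trans. Amer. Math. Soc.* 205.

Kühn, D., Osthus, D., Townsend, T., and Zhao, Y. (2017). On the structure of oriented graphs and digraphs with forbidden tournaments or cycles. *J. Combin. Theory Ser. B* 124.

Richardson, T. and Spirtes, P. (2002). Ancestral graph Markov models. *Ann. Statist.* 30.

Schmid, D. and Sly, A. (2022). On the number and size of Markov equivalence classes of random directed acyclic graphs. arXiv:2209.04395.

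Shiragur, K., Zhang, J., and Uhler, C. (2024). Causal discovery with fewer conditional independence tests. *ICML*.

Spirtes, P., Glymour, C., and Scheines, R. (2000). *Causation, Prediction, and Search*. MIT Press.

Zhang, J. (2008). On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence* 172.

# APPENDIX

In Appendices A–C, parents, children, neighbors and ancestors refer to $D$.

## A Proof of Proposition 1

(a) Fix $\eta>0$ small in terms of $q$. Whp, the following hold for all $t$ with $\log_2p\le t\le p$:

- $[(1-\eta)t]\subseteq\mathrm{an}(t)$;
- every $u\le(1-2\eta)t$ has a child in $((1-2\eta)t,(1-\eta)t]$;
- within $[t]$, each node has at most $(q+\eta)t$ neighbors, and the neighborhoods of any two nodes have a union of size at least $(2q-q^2-\eta)t$.

Indeed, for a given $t$ the failure probability is $O(t^2e^{-\Omega(t)})$.

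Let $W$ be closed under ancestors, with $|W|\ge\log_2p$, and put $t=\max W$. In the moral graph of $W$, a sink of $W$ has degree at most $(q+\eta)t$. Any other node $u$ has a child $v\in W$ with $v>(1-2\eta)t$. It is then morally adjacent to every other node of $[(1-2\eta)t]$ that is a neighbor of $u$ or $v$.

So the fraction of $x\in W$ for which $u\not\perp x\mid W$ is at most $q+O(\eta)$ if $u$ is a sink, and at least $2q-q^2-O(\eta)$ otherwise. Sampling $O(\log p)$ nodes $x$ distinguishes the cases with error probability at most $p^{-3}$.

Starting with all nodes, find a sink in this way, read off its parents as its moral neighbors, and delete it. Once fewer than $\log_2p$ nodes remain, perform all tests among them. This determines the skeleton and the v-structures with $O(p^2\log p)$ tests.

(b) Let $N=p+K$ and fix an observed node $v$. Starting from $\{v\}$, scan the earlier nodes backward, adding each node that has a child in the current set. This produces $\mathrm{an}(v)$ and exposes only edges into $\mathrm{an}(v)$. Then scan the other nodes forward, adding each node that has a parent in the current set. The final set contains every node that is marginally dependent on $v$.

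At each step, the size $\xi$ of the set increases by one with conditional probability at most $q\xi$. Hence the expectation of $\xi(\xi+1)\cdots(\xi+r-1)$ grows by a factor of at most $1+qr$. After at most $2N$ steps, $\mathbb E\,\xi^r\le r!\,e^{2sr}$. Taking $r=\lceil2\ln N\rceil$ gives $\Pr(\xi>e^{2s+1}r)\le N^{-2}$.

So whp each node is marginally dependent on $O(\log p)$ nodes, and these include its observed ancestors. For each pair, try all subsets of the union of the two dependence sets. By (F2)–(F4), this finds $\mathcal M(G^*)$. ∎

## B Proof of Proposition 2

We first record some properties of $D$ that are also used in Appendix C.

**Lemma 3.** *For $C=C(q)\ge2$ large enough and $w=\lceil CL\rceil$, the following hold whp.*

- **(E1)** *If $v-u\ge w$, then $u\in\mathrm{an}(v)$.*
- **(E2)** *Any two latent nodes have a common child in $[w]$.*
- **(E3)** *Every observed node has more than $2L$ confounded neighbors in each interval of $w$ positions that does not contain it.*

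*Proof.* There is no two-edge directed path from $u$ to $v$ with probability $(1-q^2)^{v-u-1}$. Two latent nodes have no common child in $[w]$ with probability $(1-q^2)^w$, and $K=O(\log p)$. The count in (E3) is binomial with mean $q(1-a)w\ge q^2w$. Since $L\ge q\ln p$, Chernoff and union bounds finish the proof. ∎

**Two runs.** Put
$$L_0=\lfloor(1-\varepsilon/4)L\rfloor,\qquad r=\lceil\sqrt L\,\rceil,\qquad p_0=p\mu^{-\varepsilon/8}.$$
Since $p/L\ge\mu/\ln\mu$, each of the intervals $(w,p_0]$ and $(p-p_0,p]$ contains at least $\mu^{1-\varepsilon/8-o(1)}$ disjoint blocks of $L_0$ consecutive positions. Each block is entirely confounded with probability $(1-a)^{L_0}\ge\mu^{-1+\varepsilon/4}$, independently of the others. So whp both intervals contain such a block.

Let $m_1$ be the $2r$-th position of the first such block in the early interval. Let $m_2$ be the last position of the last such block in the late interval. Set $M=(m_1,m_2]$. If the blocks do not exist, set $M=[p]$ and let $\mathcal J$ be the unnamed DAG.

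**Lemma 4.** *Let $k_0=\lceil(1-\varepsilon/2)qL\rceil$. Whp, the following hold for $m\in\{m_1,m_2\}$.*

- **(B1)** *Every $v>m$ satisfies $[m-r]\subseteq\mathrm{an}(v)$.*
- **(B2)** *Every node of $[m]$ is confounded or has a confounded child in $[m-r]$.*
- **(B3)** *Within $M$, every unconfounded node has at least $k_0$ confounded parents, at least $k_0$ confounded children, and at least $q^2p/2$ confounded neighbors.*

*Proof.* Condition on the edges leaving the latent nodes. This fixes $m_1$, $m_2$ and the confounded nodes, and leaves the other edges independent. By (E3), we may assume that every $w$ consecutive positions include a confounded one.

Using two-edge paths, (B1) fails with probability at most $2\sum_{d>r}d(1-q^2)^{d-1}=o(1)$.

For (B2), all of $(m-2r,m]$ is confounded. For $u\le m-2r$, the number $N$ of confounded nodes in $(u,m-r]$ is at least $r$, and each value of $N$ is taken by at most $w$ nodes $u$. The failure probability is at most $2w\sum_{N\ge r}(1-q)^N=o(1)$.

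For (B3), an unconfounded $u\in M$ is preceded in $M$ by $N\ge L_0-2r$ confounded nodes, and again each value of $N$ occurs at most $w$ times. For large $p$ we have $k_0\le(1-\varepsilon/5)qN$. So some $u$ has too few confounded parents with probability at most $w\sum_{N\ge L_0-2r}e^{-\Omega(N)}=o(1)$. Children are treated in the same way. Finally, whp every node has at least $2q^2p/3$ confounded neighbors overall, and only $o(p)$ nodes lie outside $M$. ∎

**Side information.** Let $\mathcal J$ consist of:

- the learner's random bits;
- all edges leaving latent nodes and all edges within $[m_2]$, described by position;
- the names of the positions outside $M$;
- for each $v>m_2$, the set of *names* of its observed parents.

Let $\sigma$ be the assignment of the remaining names to $M$. It is uniform given the first three items. Whatever $\sigma$ is, each eligible name appears in each set of the last item independently with probability $q$. So $\sigma$ is uniform given $\mathcal J$. This proves claims 1 and 2.

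**Surrogate answers.** We define an answer to each test that depends only on $\mathcal J$. If $T\subseteq[m_1]$, give the true answer. Otherwise, let $Q$ consist of the latent nodes and $[m_2]$. Let $\Gamma$ be the union of a clique on $Q$ and the cliques $\{v\}\cup\mathrm{pa}(v)$ for $v\in\mathrm{an}(T)\setminus Q$. Answer positively if every path from $i$ to $j$ in $\Gamma$ has an inner node in $T$. As a graph on names, $\Gamma$ is determined by $\mathcal J$ and $T$.

Say that $T$ *splits* an unconfounded node $u\in M$ if it contains all confounded parents of $u$ in $M$ and no confounded child of $u$ in $M$.

**Lemma 5.** *Assume (E2), (B1) and (B2). If $T$ splits no node, then the surrogate answer is the true answer.*

*Proof.* We may assume $T\not\subseteq[m_1]$. By (B1), $\mathrm{an}(T)\supseteq[m_1-r]\supseteq[w]$, so the hypothesis of Lemma 1 holds.

Suppose $T\subseteq[m_2]$. The surrogate answer is negative. A positive true answer would give a witness $u\in T$. By (B2), $u\notin[m_1]$. So $u\in M$, and $T$ splits $u$.

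Now suppose $\max T>m_2$. The true moral graph is a subgraph of $\Gamma$. Conversely, take a path from $i$ to $j$ in $\Gamma$ with no inner node in $T$. Nodes of $Q\setminus\mathrm{an}(T)$ have all their $\Gamma$-neighbors in the clique $Q$, so we may remove them from the path. By (B1) and (B2) at $m_2$, every observed node of $Q\cap\mathrm{an}(T)$ is morally adjacent to the clique of latent nodes. Each edge of the path inside $Q$ can therefore be replaced by a walk through latent nodes. Its other edges are already moral edges. By (F1), the two answers agree. ∎

*Proof of Proposition 2.* It remains to prove claim 3. Run the learner on the surrogate answers, stopping it at its budget. Its tests, as sets of names, and its output are functions of $\mathcal J$. The event (B3) is also determined by $\mathcal J$. Condition on a value of $\mathcal J$ for which it holds.

Fix a tested set $T$ and an unconfounded position $u\in M$ with $f$ confounded parents and $g$ confounded children in $M$. Given the set of names of these $f+g$ positions, the names of the parents form a uniform $f$-subset. At most one such subset makes $T$ split $u$. By (B3) and (1), the probability of this is at most
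$$\binom{f+g}{f}^{-1}\le\binom{f+g}{k_0}^{-1}\le\Big(\frac{2k_0}{q^2p}\Big)^{k_0}=e^{-(1-\varepsilon/2-o(1))\Lambda}.$$
There are at most $p\,e^{(1-\varepsilon)\Lambda}$ pairs $(u,T)$, and $\ln p=o(\Lambda)$. So whp no test of the surrogate run splits a node. By Lemma 5 and induction on the number of tests, the true run whp coincides with the surrogate run. ∎

## C Proof of Proposition 3

Assume (E1)–(E3), and note that $k\le2L$. The first lemma shows that a positive test cannot reach far beyond the known prefix.

**Lemma 6.** *If $t\ge0$, $|T\setminus[t]|\le2L$ and $i\perp j\mid T$, then $\max T<t+3w$.*

*Proof.* Otherwise (E1) gives $[t+2w]\subseteq\mathrm{an}(T)$, so by (E2) and Lemma 1 there is a witness $u$. If $u\le t+w$, then (E3) gives it a confounded child in $(t+w,t+2w]$, which is impossible. If $u>t+w$, then it has more than $2L$ confounded parents in $(t,t+w]$. All of these lie in $T\setminus[t]$, which is also impossible. ∎

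The second lemma shows that a small guess always makes progress.

**Lemma 7.** *Whp, the following holds for every $m\le p-w$ that is zero or an unconfounded position. Some unconfounded $j\in(m,m+w]$ has at most $k-2$ parents and at least one non-parent in $(m,j)$.*

*Proof.* Fix $m$, and consider the positions $j$ with $\sqrt L<j-m\le(1+\varepsilon/4)L$. Whether $j$ is as required depends only on the edges into $j$. These events are therefore independent of each other and of whether $m$ is confounded. By Chebyshev's inequality, each has probability $(1-o(1))a$, uniformly in $j$. Since $a\le1-q$, they all fail with probability
$$\big(1-(1-o(1))a\big)^{(1+\varepsilon/4-o(1))L}=\mu^{-1-\varepsilon/4+o(1)}.$$
The expected number of eligible $m$ is at most $\mu+1$, so the expected number of failures tends to zero. ∎

*Proof of Proposition 3.* Call a set $S$ a *near-prefix* if $[\max S-4w]\subseteq S$, where $\max\emptyset=0$. A union of near-prefixes is a near-prefix.

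Consider a positive test on a set $T$ in Step 2. By (F1) and (E1), the nodes that it marks include $[\max T-w]$. By Lemma 6, applied to $T\cup\{v\}$, they are all below $\max T+3w$. They therefore form a near-prefix, and so does $W$ after every round.

Let $t=\max W$ at the start of a round. By Lemma 6, every positive set $T=B\cup A$ has $\max T<t+3w$. So both the positions and the indices of the newly marked nodes lie in $(t-4w,t+6w)$. For each of them, index and position differ by less than $10w$.

Next we show progress. Let $m$ be the largest number that is zero or an unconfounded position and satisfies $[m]\subseteq W$. Then $m>t-5w$, since otherwise Lemma 7 would give a larger choice within $[t-4w]$. Every node of $W\setminus[m]$ thus has index greater than $t-15w\ge|W|-15w$. Hence $B=[m]$ is considered in Step 2.

Suppose $m\le p-w$. Take $j$ and a non-parent $i$ from Lemma 7. The set $T=[m]\cup\mathrm{pa}(j)\cup\{i,j\}$ consists of observed nodes and is considered in Step 2. By the local Markov property of $D$, we have $i\perp j\mid T\cup\{v\}$ for all $v\le j$. So all of $[j]$ is marked, and by the maximality of $m$ some marked node is new.

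The loop therefore ends only when $m>p-w$. The remaining nodes then have both position and index in $(p-w,p]$. This proves the claim about $W$.

Finally, let $i<j$ be non-adjacent in $G^*$. By (F2) and (F3), they are separated by their observed ancestors. By (E1), this set lies between $[j-w]$ and $[j]$. It thus consists of the first $\max(0,j-11w)$ entries of $W$ and a subset of the next $21w$. Step 4 therefore finds a separating set for every non-adjacent pair, and (F4) applies. ∎

## D Proof of Proposition 4

Logarithms in this appendix have base 2. Put $c=\lambda\delta/2$ and $h=1+\lambda\delta$, and note that $2\lambda(1-2\delta)=\delta$.

### D.1 Layered Graphs

Every layered graph is a DMAG. It is ancestral because directed edges lead to later layers, while bidirected edges join equal or consecutive layers. To check maximality, consider an inducing path between non-adjacent nodes. The inner node next to one endpoint is not an ancestor of that endpoint, so it is a proper ancestor of the other. Hence there are at least two inner nodes, and neither endpoint is in $X$. If both endpoints are in $Y$, the path needs an edge within $X$. If one is in $Y$ and one is in $Z$, it needs an edge between $X$ and $Z$ with an arrowhead in $X$. Neither exists, and all pairs in $Z$ are adjacent.

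Let $N_p$ be the number of pairs consisting of a partition and a graph layered by it. For layers of sizes $x,y,z$, the logarithm of the number of graphs is
$$\binom p2+\lambda y(x+z)-\binom x2-\binom z2 .$$
Up to $O(p)$, this is $p^2$ times a strictly concave quadratic in $(x/p,z/p)$, with maximum $1/2+c$ at $(\delta/2,\delta/2)$. There are only $3^p$ partitions, so the claim about layer sizes follows. Counting the ways to add a node to $Y$, we also obtain
$$N_p=2^{(1/2+c)p^2+O(p)},\qquad N_{p+1}\ge2^{(h-o(1))p}N_p.\tag{2}$$

Whp, every node of a random layered graph lies on a directed path with two edges, and then the graph determines the partition. It therefore suffices to prove that only $o(N_p)$ DMAGs are not layered. We use three *obstructions*, none of which occurs on distinct nodes of a DMAG:

- **(O1)** $v_1\to v_2\to v_3$, with $v_3\to v_1$ or $v_3\leftrightarrow v_1$;
- **(O2)** $v_1\to v_2\to v_3\to v_4$, with $v_4\to v_1$ or $v_4\leftrightarrow v_1$;
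- **(O3)** $v_1\leftrightarrow v_2\leftrightarrow v_3\leftrightarrow v_4$, with $v_2\to v_4$, $v_3\to v_1$, and $v_1,v_4$ non-adjacent.

### D.2 An Extremal Problem

A *template* on $n$ points assigns to each pair a possibly empty list of states. We require that no list contains both directed states, and that no obstruction can be formed by choosing states from the lists of the pairs involved. Let $R$ be the set of pairs with three states, each oriented by its directed state. Let $F$ be the set of pairs with at most one state. The *weight* of the template is $\lambda|R|-|F|$. Templates have three properties.

- **(T1)** $R$ has no triangle, by (O1).
- **(T2)** If $y,y'$ are both $R$-out-neighbors or both $R$-in-neighbors of some point, then $R$ has no path $y\to v\to y'$, by (O2).
- **(T3)** If $R$ contains all four arcs from $\{u,u'\}$ to $\{v,v'\}$, then $uu'\in F$ or $vv'\in F$. Indeed, by (O1) neither list contains a directed state, and by (O3) they cannot both equal $\{0,\mathrm{bi}\}$.

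**Lemma 8.** *Suppose that templates on $n\to\infty$ points have weight at least $(c-o(1))n^2$. Then the points can be divided into $X,Y,Z$, of sizes $(\delta/2,1-\delta,\delta/2)n+o(n)$, so that all but $o(n^2)$ lists contain only states allowed by Definition 2.*

*Proof.* We divide degrees and sizes by $n$, and write $\lesssim$ and $\approx$ for relations that hold up to $o(1)$. First assume that, uniformly over the points,
$$\lambda d_R(v)-d_F(v)\gtrsim2c=\lambda\delta.\tag{3}$$
In particular, $d_R(v)\gtrsim\delta$.

Take a point of maximum $R$-degree $\Delta$, and let $Y$ be its $R$-neighborhood. By (T1), $Y$ contains no pair of $R$, so $\delta\lesssim\Delta\lesssim1-\delta$. By (3), all $F$-degrees are $\lesssim f:=\lambda(\Delta-\delta)$. Let $Y'$ be the larger of the in- and out-neighborhoods of the chosen point, so that its size is at least $\Delta/2$. Let $\delta+s$ be the mean $R$-degree of the points of $Y'$. Then $0\lesssim s\le\Delta-\delta$.

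We estimate the mean number of common $R$-neighbors of a pair in $Y'$. For a pair not in $F$, (T2) and (T3) show that the common neighbors form two $F$-cliques, of total size $\lesssim2f$. By (3), the fraction of pairs in $Y'$ that belong to $F$ is $\lesssim2\lambda s/\Delta$. Each of those has at most $\Delta\lesssim2f+\delta$ common neighbors, since $2\lambda>1$. All these neighbors lie outside $Y$, so the Cauchy–Schwarz inequality gives
$$\frac{(\delta+s)^2}{1-\Delta}\lesssim2\lambda(\Delta-\delta)+\frac{2\lambda\delta s}{\Delta}.$$
If $\Delta\le2/5$, the right side is $\lesssim4\lambda(2/5-\delta)<0.12<\delta^2$, a contradiction. So $\Delta>2/5$, and hence $\lambda/\Delta<1/(1-\Delta)$. We may then drop the terms involving $s$, which gives
$$\delta^2\lesssim2\lambda(\Delta-\delta)(1-\Delta).$$
The right side equals $\delta^2$ at $\Delta=1-\delta$. It is strictly increasing up to $(1+\delta)/2$, which exceeds $1-\delta$. Hence $\Delta\approx1-\delta$ and $f\approx\delta/2$.

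Every point of $Y$ is now $R$-adjacent to almost all of the complement of $Y$, and by (3) its $F$-degree is $o(1)$. Choose $y_0,y_1\in Y'$ with $y_0y_1\notin F$. Their common in-neighbors $X$ and common out-neighbors $Z$ are $F$-cliques that cover almost all of the complement of $Y$. Each has size $\lesssim\delta/2$, so both have size $\approx\delta/2$.

An arc $y\to x$ from $Y$ to $X$ would give (O2), using the path $y\to x\to y_0\to z$ for an $R$-neighbor $z\in Z$ of $y$. Arcs from $Z$ to $Y$ are excluded in the same way. Together with (T1), this shows that $R$ consists of the arcs from $X$ to $Y$ and from $Y$ to $Z$, up to $o(n^2)$ pairs. The bounds on $F$-degrees show that $F$ consists of the pairs within $X$ and within $Z$, up to $o(n^2)$ pairs. In particular, the weight is $(c+o(1))n^2$.

For almost all pairs, common $R$-neighbors now restrict the lists as required. Obstruction (O1) excludes directed states within a layer, and it excludes *in* and *bi* from $X$ toward $Z$. Obstruction (O3), applied with a pair in $Y$ that is not in $F$, excludes *bi* within $X$ and $0$ within $Z$. This proves the lemma under (3).

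It remains to remove assumption (3). By what we have shown, for each $\gamma>0$, every large template has a point whose deletion lowers the weight by at most $(2c+\gamma)n$. Otherwise (3) would hold and the weight would exceed $(c+\gamma/2)n^2$. Repeated deletion shows that all templates have weight at most $(c+o(1))n^2$.

Choose $\zeta\to0$ with $\zeta\ge1/n$, such that our template has weight at least $(c-\zeta)n^2$ and every template on $j\le n$ points has weight at most $cj^2+\zeta n^2$. While possible, delete a point whose deletion lowers the weight by less than $2cj-\sqrt\zeta\,n$, where $j$ is the current number of points. After $d$ deletions, the two weight bounds give $d\sqrt\zeta\,n\le2\zeta n^2+cn$. So the process stops after $o(n)$ deletions, and the remaining template satisfies (3). ∎

### D.3 Approximate Structure

**Lemma 9.** *For every $\varepsilon>0$, all but $o(N_p)$ DMAGs differ in at most $\varepsilon p^2$ pairs from a layered graph whose layer sizes are within $\varepsilon p$ of $(\delta/2,1-\delta,\delta/2)p$.*

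*Proof.* We use the regularity lemma for directed graphs (Alon and Shapira, 2004), encoding a bidirected edge as a 2-cycle. For any $\gamma$ and $n_0$, it divides the nodes into $n$ nearly equal clusters, where $n_0\le n\le n_1(\gamma,n_0)$, such that all but $\gamma n^2$ pairs of clusters are $\gamma$-regular in each state.

Fix $\tau>0$ and take $\gamma$ much smaller. Give each regular pair the list of states of density at least $\tau$, and give the other pairs empty lists. By the embedding lemma for regular pairs, an obstruction among the lists would give one in the DMAG. By (O2), the pairs whose lists contain both directed states form no 4-cycle, so there are $O(n^{3/2})$ of them. Emptying those lists gives a template.

A given clustering and template of weight $\omega$ arise from at most
$$2^{(1/2+\omega/n^2+\zeta)p^2}$$
graphs. Here $\zeta$ accounts for pairs within clusters, empty lists and states of low density, and it tends to zero with $\tau$ and $1/n_0$. There are $2^{O(p)}$ clusterings and templates. By (2), the DMAGs with $\omega<(c-2\zeta)n^2$ number $o(N_p)$. For all the others, Lemma 8 gives the conclusion once $\tau$ and $1/n_0$ are small enough. ∎

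### D.4 Exact Structure

Choose a small constant $\alpha$, then $\beta$ much smaller, and then $\varepsilon$ much smaller still.

Given a graph and a partition $\Pi=(X,Y,Z)$, the *profile* of a node $v$ is the triple $(S_X,S_Y,S_Z)$, where $S_W$ is the set of states that $v$ has toward at least $\alpha p$ nodes of $W$. The three rows of the table in Definition 2 are the *standard* profiles. A node with a standard profile has *type* $X$, $Y$ or $Z$ accordingly. The *joint profile* of two nodes is defined in the same way, using pairs of states. It is contained in the product of their profiles. A pair of nodes is *good* if both profiles are standard and the joint profile equals their product. Otherwise it is *bad*.

**Lemma 10.** *All but $o(N_p)$ DMAGs have a partition $\Pi$, with sizes as in Lemma 9, such that:*

- **(R1)** *between any two disjoint sets of size at least $\beta p$, each within a layer, every allowed state has density at least $1/4$;*
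- **(R2)** *every family of disjoint bad pairs has fewer than $\beta p$ members, and all but $\beta p$ nodes have the type of their own layer.*

*Proof.* Fix $\Pi$ and draw a uniform graph $G_0$ layered by it. Call a pair *rich* if each allowed pair of states toward each layer occurs at least $2\alpha p$ times. We claim that, except with probability $2^{-\kappa p^2}$, the densities in (R1) are at least $0.3$ and there are no $\lceil\beta p/4\rceil$ disjoint non-rich pairs. Here $\kappa>0$ does not depend on $\varepsilon$.

The first statement follows from Hoeffding's inequality and a union bound over at most $4^p$ pairs of sets. For the second, fix one of the $2^{O(p\log p)}$ families, and look only at states toward nodes outside the family. These states are independent, and each pair falls short of the required counts with probability $e^{-\Omega(p)}$.

Only $2^{O(\varepsilon\log(1/\varepsilon))p^2}$ graphs lie within $\varepsilon p^2$ changes of a given graph. By Lemma 9, all but $o(N_p)$ DMAGs are therefore this close to a $G_0$ with both properties. Then (R1) holds. At most $4\varepsilon p/\alpha$ nodes are in $\alpha p/2$ or more changed pairs. A rich pair avoiding these nodes is good, and both its nodes have the types of their layers. This gives the first part of (R2). Pairing up the nodes that lack the type of their layer gives the second. ∎

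Fix a DMAG and a partition as in Lemma 10. The *entropy* of a profile or joint profile is
$$\tfrac\delta2\log|S_X|+(1-\delta)\log|S_Y|+\tfrac\delta2\log|S_Z| .$$
Each standard profile has entropy $h$.

**Lemma 11.** *The joint profile of a bad pair has entropy at most $2h-\rho$, where $\rho=\frac\delta2\log\frac98$. The state of a good pair is allowed by the table for the types of its nodes.*

*Proof.* Consider the profile of a node $v$. By (R1) and (O1), it obeys the following rules for $(W,W')=(X,Y)$ and $(Y,Z)$:

- if out $\in S_W$, then $S_{W'}\subseteq\{0,\text{out}\}$;
- if in $\in S_{W'}$, then $S_W\subseteq\{0,\text{in}\}$;
- we cannot have both in $\in S_W$ and out $\in S_{W'}$.

The last rule also holds for $W=W'=Y$. There are five cases.

1. If $|S_Y|=1$, the entropy is at most $2\delta<1$.
2. If $|S_Y|=2$ and $S_Y$ contains a directed state, the rules give $|S_X||S_Z|\le6$. The entropy is at most $h-\lambda\delta/2$.
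3. If $S_Y=\{0,\text{bi}\}$, the rules place the profile inside row $Y$.
4. If $S_Y=\{0,\text{out},\text{bi}\}$, the rules give $S_Z\subseteq\{0,\text{out}\}$ and $S_X\subseteq\{0,\text{bi}\}$. Suppose bi $\in S_X$. Let $B$ and $B'$ be the spouses and the children of $v$ in $Y$. By (R1), all but $2\beta p$ nodes of $X$ have at least a quarter of $B$ as children and at least a quarter of $B'$ as spouses. Choose such a node $x$ with $x\leftrightarrow v$. By (R1) again, these two subsets contain non-adjacent nodes $y\in B$ and $y'\in B'$. Then $y,v,x,y'$ form (O3). So the profile lies inside row $X$.
5. If $S_Y=\{0,\text{in},\text{bi}\}$, the rules give $S_X\subseteq\{0,\text{in}\}$ and $S_Z\subseteq\{0,\text{bi}\}$. If $0\in S_Z$, the same argument gives a non-neighbor $z$ of $v$ and a path $v\leftrightarrow y\leftrightarrow y'\leftrightarrow z$ with $y\to z$ and $y'\to v$. This is (O3). So the profile lies inside row $Z$.

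Every non-standard profile thus has entropy at most $h-\lambda\delta/2\le h-\rho$. If both profiles of a bad pair are standard, its joint profile omits one of at most nine possibilities in some layer, which costs at least $\rho$. This proves the first claim.

Now let $u,v$ be a good pair.

- Suppose they have the same type. An edge $u\to v$ gives (O1) with a third node $t$ such that either $t\to u$ and $t\leftrightarrow v$, or $v\to t$ and $t\leftrightarrow u$. The joint profile provides such a node.
- Suppose both have type $X$. By (R1), there are non-adjacent $y,y'\in Y$ with $y\leftrightarrow u\to y'$ and $y\leftarrow v\leftrightarrow y'$. So (O3) excludes $u\leftrightarrow v$.
- Suppose both have type $Z$. By (R1), there is an edge $y\leftrightarrow y'$ in $Y$ with $u\leftrightarrow y\to v$ and $u\leftarrow y'\leftrightarrow v$. So (O3) forces $u$ and $v$ to be adjacent.
- Suppose the types of $u,v$ are $(X,Y)$ or $(Y,Z)$. There is a node $y$ with $u\to y\leftrightarrow v$ or with $u\leftrightarrow y\to v$, respectively. So (O1) excludes $v\to u$.
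- Suppose the types are $(X,Z)$. A path $u\to y\to v$ excludes $v\to u$ and $v\leftrightarrow u$. ∎

*Proof of Proposition 4.* Let $G$ be a non-layered DMAG satisfying Lemma 10. By Lemma 11, it has a bad pair. Take a maximal family of disjoint bad pairs. By (R2), its size $d$ satisfies $1\le d<\beta p$. Among the remaining nodes $V'$, every pair is good. So the subgraph on $V'$ is layered by types.

We count the graphs $G$ with a given $d$. There are at most $p^{2d}$ choices for the family and $N_{p-2d}$ choices for the types and the subgraph on $V'$. There are at most $2^{4\beta pd}$ choices for the states within the family.

For each bad pair, we next specify its joint profile, in $O(1)$ ways. Call a node of $V'$ exceptional if its type differs from its layer in $\Pi$, or if the pair's states toward it lie outside the joint profile. There are at most $(48\alpha+\beta)p$ exceptional nodes. We list them with their states, and choose the states toward all other nodes from the joint profile. By Lemma 11, this gives at most $2^{(2h-\rho+\zeta)p}$ choices per pair, where $\zeta\to0$ as $\alpha\to0$.

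By (2), $N_{p-2d}\le2^{-2d(h-o(1))(1-2\beta)p}N_p$. For small enough $\alpha$ and large $p$, the total number of graphs is therefore at most
$$\sum_{d\ge1}2^{-\rho dp/2}N_p=o(N_p).$$
Together with Lemma 10, this shows that only $o(N_p)$ DMAGs are not layered. ∎
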